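\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb X}
\newcommand{\Y}{\mathbb Y}
\newcommand{\N}{\mathbb N}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\Pow}{\mathcal P}
\newcommand{\Can}{\mathsf C}
\newcommand{\cc}{\mathfrak c}
\newcommand{\dens}{\operatorname{dens}}

\begin{document}

\title{Strong Measurability for Continuous Submeasures with Applications to Sequential Cardinals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
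We ask when a measurable map into a metric space is an almost everywhere limit of simple maps, if the domain carries a continuous submeasure instead of a measure. We prove in ZFC that this holds for every metric target when the $\sigma$-algebra is countably generated. On an arbitrary $\sigma$-algebra, it holds when the density of the target is below every real-valued measurable cardinal, provided that this density is less than $\cc$, or the $\sigma$-algebra has at most $\cc$ generators modulo null sets, or $\cc$ is not weakly inaccessible.

Both results rest on a structure theorem: every submeasurable cardinal other than $\cc$ is real-valued measurable. It follows that the Gitik--Shelah bound on the Maharam type extends to continuous submeasures. It also follows that the least sequential cardinal, if there is one, is real-valued measurable or equal to $\cc$. This answers a question of Keisler and Tarski except in the latter case.
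\end{abstract}

\section{Introduction}

This paper concerns maps
\[
G\colon(\X,\M,\mu)\to(\Y,d)
\]
into a metric space that need not be separable. Such a map is \emph{measurable} if preimages of Borel sets lie in $\M$. It is \emph{strongly measurable} if, outside a null set, it is the pointwise limit of a sequence of measurable maps with finite range. Mirzaei and Qiu \cite[Theorem~1.1]{MQ} give two conditions under which the first property implies the second. One is that $\M$ is countably generated and the continuum hypothesis (CH) holds. The other is that $\mu$ is a $\sigma$-finite measure and the density $\dens(\Y)$ is below every real-valued measurable cardinal. Our purpose is to remove CH and the additivity of $\mu$ from these criteria, as far as we can.

By a \emph{submeasure} we mean a monotone, countably subadditive function $\mu\colon\M\to[0,\infty]$ with $\mu(\varnothing)=0$. It is \emph{continuous} (or Maharam) if it is finite and $\mu(A_n)\to0$ whenever $A_n\downarrow\varnothing$. It is \emph{$\sigma$-continuous} if $\X$ is a countable union of measurable sets on each of which $\mu$ is continuous. Every $\sigma$-finite measure is $\sigma$-continuous. By Talagrand's theorem \cite{Tal08}, there are continuous submeasures whose null sets are not those of any $\sigma$-finite measure. The \emph{type} $\tau(\mu)$ is the least infinite cardinal $\theta$ such that $\M$ is generated by the null sets together with at most $\theta$ further sets. We work in ZFC and write $\cc=2^{\aleph_0}$.

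Our main result is the following; it is proved in Section~\ref{sec:strong}.

\begin{theorem}\label{thm:main}
Let $\mu$ be a submeasure on $(\X,\M)$, let $(\Y,d)$ be a metric space, and let $G\colon(\X,\M)\to(\Y,\B(\Y))$ be measurable. Then $G$ is strongly measurable in each of the following cases:
\begin{enumerate}[(i)]
\item $\M$ is countably generated, and the $\sigma$-algebra $\Pow(\omega_1)$ is not;
\item $\mu$ is $\sigma$-continuous, and $\M$ is countably generated; more generally, $\M$ may be contained in the completion of a sub-$\sigma$-algebra generated by $\theta$ sets, where no cardinal less than $\theta$ is weakly inaccessible;
\item $\mu$ is $\sigma$-continuous, $\dens(\Y)$ is less than every real-valued measurable cardinal, and at least one of the following holds:
\begin{enumerate}[(a)]
\item $\mu$ is a measure;
\item $\dens(\Y)<\cc$;
\item $\tau(\mu)\le\cc$;
\item $\cc$ is not weakly inaccessible.
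\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent
Assertion~(i) is elementary. It replaces CH by the exact hypothesis needed when $\mu$ is unrestricted; see Proposition~\ref{prop:exact}. Assertion~(ii) needs no additional axiom and places no restriction on the target. For $\sigma$-finite measures it is a consequence of the theorem of Gitik and Shelah \cite{GS}, whose proof relies on the structure of measure algebras and on Fubini's theorem. Assertion~(iii)(a) is the second criterion of \cite{MQ}, which goes back to Marczewski and Sikorski \cite{MS}. The new assertions are (ii) and (iii)(b)--(d) for submeasures. They follow from classical theorems of Ulam and Tarski if no cardinal $\le\cc$ is weakly inaccessible. Here they are proved without that assumption.

The obstruction to strong measurability is a \emph{submeasurable cardinal}, defined like a real-valued measurable cardinal but with a continuous submeasure (Definition~\ref{def:witness}). The core of the paper compares the two notions. Two submeasures are called \emph{equivalent} if they have the same null sets.

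\begin{theorem}\label{thm:structure}
Every submeasurable cardinal other than $\cc$ is real-valued measurable. Moreover, suppose that some continuous submeasure on a power set $\Pow(I)$ is not equivalent to a finite measure. Then $|I|\ge\cc$, the least submeasurable cardinal is $\cc$, and no cardinal $\le\cc$ is real-valued measurable.
\end{theorem}

This comparison has a long history. Keisler and Tarski \cite{KT} asked whether the least sequential cardinal is real-valued measurable. That cardinal is the least submeasurable cardinal, by work of Balcar, G\l\'owczy\'nski and Jech \cite{BGJ}; see also Balcar and Hu\v sek \cite{BH}. The answer is positive under Martin's axiom \cite{AC}. Plebanek \cite{Ple} reduced the question to one about uniform exhaustivity, and Uspenskij \cite{Usp} gives a more recent account. Theorem~\ref{thm:structure} gives a positive answer whenever the cardinal differs from $\cc$. It does not exclude that one case, which is why Theorem~\ref{thm:main}(iii) carries the alternatives (a)--(d).

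Section~\ref{sec:prelim} fixes terminology and states the results we quote. Section~\ref{sec:power} proves Theorem~\ref{thm:structure} and extends the Gitik--Shelah bound. Section~\ref{sec:strong} derives Theorem~\ref{thm:main}. Section~\ref{sec:appl} gives the applications.

\section{Preliminaries}\label{sec:prelim}

We collect the basic properties of continuous submeasures and of the cardinals that carry them. Throughout, $\N=\{1,2,\dots\}$ and $\Can=\{0,1\}^{\N}$. We write $y|k$ for the first $k$ digits of $y\in\Can$, and $[m]=\{1,\dots,m\}$.

\subsection{Submeasures, null sets, and type}

A measurable map into a metric space is strongly measurable if and only if it has separable range outside a null set \cite[Theorem~2.3]{MQ}. This Pettis criterion applies to submeasures, because every submeasure is equivalent to a $\{0,\infty\}$-valued measure.

If $\mu$ is continuous on each of the sets $\X_n$ and these cover $\X$, then $\mu$ is equivalent to the continuous submeasure
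\begin{equation}\label{eq:finite}
A\mapsto\sum_n2^{-n}\min\{1,\mu(A\cap\X_n)\}.
\end{equation}
Strong measurability and type are unchanged by passing to an equivalent submeasure.

Let $\mu$ be continuous and let $L=\limsup_nA_n$. The sets $\bigcup_{k\ge n}A_k\setminus L$ decrease to $\varnothing$, so
\begin{equation}\label{eq:fatou}
\limsup_n\mu(A_n)\le\mu\bigl(\limsup_nA_n\bigr).
\end{equation}
In particular $\mu(A_n)\to0$ for disjoint sets $A_n$. Hence every disjoint family of non-null sets is countable. This is the \emph{countable chain condition} (ccc).

\begin{lemma}\label{lem:type}
For continuous $\mu$, the type $\tau(\mu)$ is the maximum of $\aleph_0$ and the density of $\M$ in the pseudometric $\mu(A\triangle B)$. Consequently, restriction to a sub-$\sigma$-algebra of a measurable subset does not increase the type, and $\M$ has at most $\tau(\mu)^{\aleph_0}$ classes modulo null sets.
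\end{lemma}

\begin{proof}
By continuity, the closure of a subalgebra is a $\sigma$-algebra containing the null sets. Thus the density is at most $\tau(\mu)$. Conversely, if $\mu(A\triangle A_n)\le2^{-n}$, then $A$ equals $\limsup_nA_n$ up to a null set. So a dense family generates $\M$ modulo null sets, and every class is determined by a sequence from that family. Finally, the density of a pseudometric space is at least that of any subspace.
\end{proof}

\subsection{Submeasurable and real-valued measurable cardinals}

\begin{definition}\label{def:witness}
A submeasure on a power set is \emph{diffuse} if singletons are null. A \emph{witness} on a cardinal $\kappa$ is a nonzero diffuse continuous submeasure on $\Pow(\kappa)$ for which every union of fewer than $\kappa$ null sets is null. The cardinal $\kappa$ is \emph{submeasurable} if it has a witness. It is \emph{real-valued measurable} if it has a witness that is a measure.
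\end{definition}

\begin{lemma}\label{lem:extract}
Let $\nu$ be a nonzero diffuse continuous submeasure on $\Pow(I)$. Let $\kappa$ be its \emph{additivity}, the least number of null sets with non-null union. Then $\kappa\le|I|$, and there are disjoint sets $I_\xi\subseteq I$, $\xi<\kappa$, such that $A\mapsto\nu(\bigcup_{\xi\in A}I_\xi)$ is a witness on $\kappa$.
\end{lemma}

\begin{proof}
The singletons show that $\kappa$ exists and is at most $|I|$. Take $\kappa$ null sets with non-null union and make them disjoint. The required closure under unions follows from the minimality of $\kappa$.
\end{proof}

The null ideal of a witness on $\kappa$ is $\kappa$-complete and ccc. We use the following published facts about such ideals and about measures.
\begin{enumerate}[(F1)]
\item A submeasurable cardinal is weakly inaccessible. A real-valued measurable cardinal greater than $\cc$ is measurable, and so is strongly inaccessible and has inaccessible cardinals below it. See \cite[Chapters~10 and~22]{Jech}.
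\item A submeasurable cardinal $\kappa$ has a \emph{normal} witness. For such a witness, a function with $r(\eta)<\eta$ on a non-null set is constant on a non-null subset of that set, and closed unbounded subsets of $\kappa$ have null complement. It is obtained as the image of any witness under a suitable map $\kappa\to\kappa$ (Solovay; see \cite[Chapter~22]{Jech}).
\item If some cardinal $\le\cc$ is real-valued measurable, then some set of reals of cardinality $\aleph_1$ is not Lebesgue null (Solovay; see \cite[\S544]{Fre}).
\item If $\cc$ is submeasurable, then $2^\lambda\le\cc$ for all $\lambda<\cc$ (Prikry \cite{Pri}; see \cite[\S542]{Fre}).
\item If a measure $\nu$ is a witness on $\kappa\le\cc$, then $\tau(\nu)\ge\min\{\kappa^{+\omega},2^\kappa\}$ (Gitik and Shelah \cite{GS}; see \cite[\S543]{Fre}). Here $\kappa^{+\omega}$ is the supremum of $\kappa^+,\kappa^{++},\dots$.
\end{enumerate}

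\section{Continuous submeasures on power sets}\label{sec:power}

The proof of Theorem~\ref{thm:structure} has two halves. First, a witness on $\kappa$ that is not equivalent to a measure yields a cover of a product of finite sets by $\kappa$ small sets of a special form. Second, no such cover exists when $\kappa$ is submeasurable and $\kappa<\cc$.

\subsection{Pathological submeasures and thin slaloms}

We call a nonzero continuous submeasure $\nu$ on $\Pow(J)$ \emph{pathological} if no nonzero finite measure on $\Pow(J)$ vanishes on all $\nu$-null sets. Point masses show that such a $\nu$ is diffuse. The next two lemmas are standard (compare Christensen \cite{Chr}), and we prove them in the form needed here.

\begin{lemma}\label{lem:part}
If a continuous submeasure $\nu$ on $\Pow(I)$ is not equivalent to a finite measure, then it is pathological on some $J\subseteq I$.
\end{lemma}

\begin{proof}
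Take a maximal disjoint family of non-null sets on each of which $\nu$ is equivalent to a finite measure. The family is countable, so $\nu$ is equivalent to a finite measure on its union. Hence the complement $J$ of the union is non-null.

Suppose that $q$ is a nonzero finite measure on $\Pow(J)$ vanishing on $\nu$-null sets. Remove from $J$ a maximal disjoint family of sets that are $q$-null but not $\nu$-null. This family is countable, so the remainder has positive $q$-measure. On the remainder, $q$ and $\nu$ are equivalent. This contradicts the maximality of the first family.
\end{proof}

\begin{lemma}\label{lem:cover}
Let $\nu$ be pathological on $J$, and let $\varepsilon>0$. There are $m\ge2$ and sets $E_1,\dots,E_m\subseteq J$ with $\nu(E_i)\le\varepsilon$ such that each point of $J$ lies outside at most $\varepsilon m$ of them.
\end{lemma}

\begin{proof}
Let $K\subseteq\ell^\infty(J)$ be the convex hull of the indicators of the sets $J\setminus E$ with $\nu(E)\le\varepsilon$. If some element of $K$ has supremum less than $\varepsilon$, we may take its coefficients rational. Repeating sets then gives the conclusion.

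Otherwise, separate $K$ from the open convex set $\{g:\sup g<\varepsilon\}$. The separating functional is positive, because this set is closed under subtraction of nonnegative functions. After normalization, it is a finitely additive probability $p$ with $p(J\setminus E)\ge\varepsilon$ whenever $\nu(E)\le\varepsilon$. Put
\[
q_\delta(A)=\inf\{p(A\setminus E):\nu(E)\le\delta\},\qquad q(A)=\sup_{\delta>0}q_\delta(A).
\]
For disjoint $A$ and $B$ we have
\[
q_{2\delta}(A\cup B)\le q_\delta(A)+q_\delta(B)\le q_\delta(A\cup B).
\]
So $q$ is finitely additive, and $q(J)\ge\varepsilon$. If $\nu(A)\le\delta$, then $q(J\setminus A)\ge q_\delta(J\setminus A)\ge q_{2\delta}(J)$. Hence $q(A)\le q(J)-q_{2\delta}(J)$, which tends to $0$ with $\delta$. Thus $q$ vanishes on $\nu$-null sets and, by continuity of $\nu$, is countably additive. This contradicts the assumption on $\nu$.
\end{proof}

Let $\Pi=\prod_n[m_n]$. A \emph{thin slalom} is a sequence of sets $S(n)\subseteq[m_n]$ with $|S(n)|/m_n\to0$. We put
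\[
\widehat S=\{u\in\Pi:u(n)\in S(n)\text{ for all sufficiently large }n\}.
\]
The termwise union of finitely many thin slaloms is again thin.

\begin{lemma}\label{lem:slalom}
Let $\nu$ be pathological on $J$, with additivity $\kappa$. Then some product $\Pi=\prod_n[m_n]$ is covered by sets $\widehat S_a$, $a\in J$, where each $S_a$ is a thin slalom. Moreover, every set of fewer than $\kappa$ reals is Lebesgue null. In particular, $\kappa\le\cc$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cover} with $\varepsilon=2^{-n}$ to obtain sets $E^n_i$, $i\in[m_n]$. Put $S_a(n)=\{i:a\notin E^n_i\}$, so that $|S_a(n)|\le2^{-n}m_n$. For $u\in\Pi$, the set
\[
\{a\in J:u\notin\widehat S_a\}=\limsup_nE^n_{u(n)}
\]
is null by countable subadditivity. Therefore every subset of $\Pi$ of cardinality less than $\kappa$ is contained in a single $\widehat S_a$. Each $\widehat S_a$ is null for the product of the uniform distributions. That product is an atomless Borel probability on $\Pi$, so it is isomorphic to Lebesgue measure on $[0,1]$.
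\end{proof}

\subsection{Maps that escape thin slaloms}

Our next goal is a family of $\kappa$ maps $\Can\to\Pi$ such that every diffuse continuous submeasure on $\Can$ is sent partly outside each $\widehat S$ by one fixed member of the family. We begin with a counting lemma. Inequalities of this kind are due to Frankl \cite{Fra} and Talagrand \cite[Section~3]{Tal95}. For $\mathcal A\subseteq\Pow(P)$ with $P$ finite, write $\pi(\mathcal A)=|\mathcal A|/2^{|P|}$.

\begin{lemma}\label{lem:three}
Let $P$ be finite, let $t$ be real, and let $\mathcal A,\mathcal B,\mathcal C\subseteq\Pow(P)$ be closed under taking subsets. Suppose that $|P\setminus(A\cup B\cup C)|\ge t$ for all $A\in\mathcal A$, $B\in\mathcal B$, $C\in\mathcal C$. Then $\pi(\mathcal A)\pi(\mathcal B)\pi(\mathcal C)\le2^{-t}$.
\end{lemma}

\begin{proof}
We use induction on $|P|$. If $P=\varnothing$, then either $t\le0$ or one of the families is empty. Otherwise fix $p\in P$. Let $a_0$ and $a_1$ be the proportions of the sets $A\subseteq P\setminus\{p\}$ with $A\in\mathcal A$ and with $A\cup\{p\}\in\mathcal A$, respectively. Then $a_1\le a_0$ and $\pi(\mathcal A)=(a_0+a_1)/2$. Define $b_i$ and $c_i$ in the same way.

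The induction hypothesis gives $r:=2^ta_0b_0c_0\le2$. It also bounds each of $a_1b_0c_0$, $a_0b_1c_0$ and $a_0b_0c_1$ by $2^{-t}$. If $r\le1$, we are done. If $1<r\le2$, the ratios $a_1/a_0$, $b_1/b_0$, $c_1/c_0$ are at most $1/r$. Hence
\[
2^t\pi(\mathcal A)\pi(\mathcal B)\pi(\mathcal C)\le\frac{(r+1)^3}{8r^2}\le1,
\]
because the middle expression equals $1$ at $r=1$ and decreases on $[1,2]$.
\end{proof}

Let $\mathfrak D$ be the set of diffuse continuous submeasures $\varphi$ on $\Pow(\Can)$ with $\varphi(\Can)=1$. Given $\varphi\in\mathfrak D$ and a nonempty finite set $Q$, call $f\colon\{0,1\}^k\to Q$ \emph{$\varphi$-spreading} if
\[
\varphi\{y:f(y|k)\notin T\}>\tfrac14\qquad\text{for all }T\subseteq Q\text{ with }|T|\le|Q|/2.
\]

\begin{lemma}\label{lem:spread}
Given $\varphi$ and $Q$, for all sufficiently large $k$ at least half of the maps $\{0,1\}^k\to Q$ are $\varphi$-spreading.
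\end{lemma}

\begin{proof}
Let $\delta_k>0$ be the largest submeasure of a cylinder of length $k$. The sequence $\delta_k$ decreases to $0$. Otherwise, K\"onig's lemma gives a point all of whose cylinders have submeasure bounded away from $0$, and this point is non-null by \eqref{eq:fatou}.

Let $\mathcal A$ consist of the sets $R\subseteq\{0,1\}^k$ with $\varphi\{y:y|k\in R\}\le1/4$. By subadditivity, any three members of $\mathcal A$ leave at least $1/(4\delta_k)$ words uncovered. Lemma~\ref{lem:three} gives $\pi(\mathcal A)\le2^{-1/(12\delta_k)}$.

Fix $T$ with $|T|\le|Q|/2$ and choose $f$ uniformly at random. The set $f^{-1}(Q\setminus T)$ contains each word independently with probability at least $1/2$. It can therefore be coupled so as to contain a uniformly distributed subset of $\{0,1\}^k$. As $\mathcal A$ is closed under subsets, $f^{-1}(Q\setminus T)$ belongs to $\mathcal A$ with probability at most $\pi(\mathcal A)$. Summing over $T$, the probability that $f$ is not spreading is at most $2^{|Q|-1/(12\delta_k)}$, which tends to $0$.
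\end{proof}

The length $k$ required in Lemma~\ref{lem:spread} depends on $\varphi$. We shall select it from a small unbounded family, a device familiar from the study of random extensions; compare \cite{Paw}. For measures, the next lemma is known \cite[\S544]{Fre}.

\begin{lemma}\label{lem:b}
If $\kappa$ is submeasurable, there is a set $B\subseteq\N^\N$ with $|B|<\kappa$ such that, for every $g\in\N^\N$, some $b\in B$ satisfies $b(n)\ge g(n)$ for infinitely many $n$.
\end{lemma}

\begin{proof}
Suppose not. Then we can recursively choose $g_\xi\in\N^\N$, $\xi<\kappa$, such that $g_\xi(n)<g_\eta(n)$ for all large $n$ whenever $\xi<\eta$. Let $\nu$ be a witness with $\nu(\kappa)=1$. By continuity, there is a least $h(n)\in\N$ with
\[
\nu\{\eta:g_\eta(n)\le h(n)\}>1/3.
\]
By minimality, $\nu\{\eta:g_\eta(n)<h(n)\}\le1/3$.

Fix $\xi$. The upper limit of the sets $\{\eta:g_\eta(n)\le g_\xi(n)\}$ lies in the null set $\xi+1$. By \eqref{eq:fatou} their submeasures tend to $0$, so $g_\xi(n)<h(n)$ for all large $n$. Since $\xi$ was arbitrary, the sets $\{\xi:g_\xi(n)\ge h(n)\}$ have empty upper limit, and their submeasures tend to $0$. Subadditivity now gives $\nu(\kappa)\le1/3$, a contradiction.
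\end{proof}

\begin{lemma}\label{lem:family}
Let $\kappa\le\cc$ be submeasurable, and let $\Pi=\prod_n[m_n]$. There are maps $F_\alpha\colon\Can\to\Pi$, $\alpha<\kappa$, such that for every $\varphi\in\mathfrak D$ some $\alpha$ satisfies
\begin{equation}\label{eq:escape}
\varphi\{y:F_\alpha(y)\notin\widehat S\}\ge\tfrac14\qquad\text{for every thin slalom }S.
\end{equation}
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:spread} twice: once to construct the family, and once to verify its property.

Let $\nu$ be a witness with $\nu(\kappa)=1$. Its image under an injection $\kappa\to\Can$ belongs to $\mathfrak D$. For $n,k\in\N$, let $Q_{n,k}$ be the finite set of all maps $\{0,1\}^k\to[m_n]$. Take a map into $Q_{n,k}$ that is spreading for this image of $\nu$, and compose it with the injection. This gives elements $f^\zeta_{n,k}\in Q_{n,k}$, $\zeta<\kappa$, such that
\begin{equation}\label{eq:sample}
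\nu\{\zeta:f^\zeta_{n,k}\notin T\}>\tfrac14
\qquad\text{whenever }T\subseteq Q_{n,k}\text{ and }|T|\le|Q_{n,k}|/2.
\end{equation}
With $B$ as in Lemma~\ref{lem:b}, define
\[
F_{b,\zeta}(y)(n)=f^\zeta_{n,b(n)}\bigl(y|b(n)\bigr),\qquad b\in B,\quad\zeta<\kappa.
\]
Since $|B\times\kappa|=\kappa$, these maps can be listed as $(F_\alpha)_{\alpha<\kappa}$.

Now fix $\varphi\in\mathfrak D$. Let $T_{n,k}$ be the set of members of $Q_{n,k}$ that are not $\varphi$-spreading. By Lemma~\ref{lem:spread}, there is $g\in\N^\N$ such that $|T_{n,k}|\le|Q_{n,k}|/2$ for $k\ge g(n)$. Choose $b\in B$ with $b(n)\ge g(n)$ infinitely often. By \eqref{eq:sample}, infinitely many of the sets
\[
Z_n=\{\zeta:f^\zeta_{n,b(n)}\text{ is }\varphi\text{-spreading}\}
\]
satisfy $\nu(Z_n)>1/4$. By \eqref{eq:fatou}, some $\zeta$ belongs to infinitely many $Z_n$.

Let $S$ be a thin slalom. Then $|S(n)|\le m_n/2$ for all large $n$. Hence, for infinitely many $n$,
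\[
\varphi\{y:F_{b,\zeta}(y)(n)\notin S(n)\}>\tfrac14.
\]
The upper limit of these sets is $\{y:F_{b,\zeta}(y)\notin\widehat S\}$. A further application of \eqref{eq:fatou} gives \eqref{eq:escape}.
\end{proof}

\subsection{The continuum as the only possible exception}

We come to the central argument. Its use of a point lying outside a sequence of length $\kappa$ is related to Galvin's argument on intersections of closed unbounded sets; see \cite{BHM}.

\begin{proposition}\label{prop:key}
Let $\kappa$ be submeasurable. Suppose that $\Pi=\prod_n[m_n]$ is covered by sets $\widehat S_\xi$, $\xi<\kappa$, where each $S_\xi$ is a thin slalom. Then $\cc\le\kappa$.
\end{proposition}

\begin{proof}
Suppose that $\kappa<\cc$. Take maps $F_\alpha$ as in Lemma~\ref{lem:family}. By (F2), take a normal witness $\nu$ with $\nu(\kappa)=1$. For $u\in\Pi$, let $\rho(u)$ be the least $\xi$ with $u\in\widehat S_\xi$. As $\kappa$ is regular and uncountable, for every $y\in\Can$ the set
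\[
C_y=\{\eta<\kappa:\rho(F_\alpha(y))<\eta\text{ for all }\alpha<\eta\}
\]
is closed and unbounded.

Choose distinct points $y_\eta\in\Can$, $\eta<\kappa$, by recursion. At stage $\eta$, if some point $y$ not yet chosen satisfies $\eta\in C_y$, let $y_\eta$ be such a point. Otherwise let $y_\eta$ be any point not yet chosen. Since $\kappa<\cc$, some $y^*\in\Can$ is never chosen. At every stage $\eta\in C_{y^*}$ the point $y^*$ was available, so the first alternative applied. Thus
\begin{equation}\label{eq:diag}
\eta\in C_{y_\eta}\qquad\text{for all }\eta\in C_{y^*}.
\end{equation}

Define $\varphi(A)=\nu\{\eta:y_\eta\in A\}$ for $A\subseteq\Can$. The points $y_\eta$ are distinct, so $\varphi\in\mathfrak D$. Choose $\alpha$ satisfying \eqref{eq:escape}, and put $r(\eta)=\rho(F_\alpha(y_\eta))$. By \eqref{eq:diag}, we have $r(\eta)<\eta$ for all $\eta\in C_{y^*}$ greater than $\alpha$, and hence almost everywhere.

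By the ccc, only countably many fibres of $r$ are non-null. By normality, the union of the other fibres is null. Continuity therefore gives a finite set $D\subseteq\kappa$ with $\nu\{\eta:r(\eta)\notin D\}<1/4$. The slalom $S(n)=\bigcup_{\xi\in D}S_\xi(n)$ is thin, and $F_\alpha(y_\eta)\in\widehat S$ whenever $r(\eta)\in D$. So $\varphi\{y:F_\alpha(y)\notin\widehat S\}<1/4$, contrary to \eqref{eq:escape}.
\end{proof}

\begin{theorem}[First result]\label{thm:first}
If a witness on $\kappa$ is not equivalent to a finite measure, then $\kappa=\cc$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:part}, the witness is pathological on some $J\subseteq\kappa$. Its additivity on $J$ is at least $\kappa$ and at most $|J|$, so both are equal to $\kappa$. Lemma~\ref{lem:slalom} gives $\kappa\le\cc$. It also supplies the cover required in Proposition~\ref{prop:key}, which gives $\cc\le\kappa$.
\end{proof}

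\begin{proof}[Proof of Theorem~\ref{thm:structure}]
A finite measure equivalent to a witness is itself a witness. So the first assertion follows from Theorem~\ref{thm:first}.

For the second, choose $J\subseteq I$ on which the submeasure is pathological, and let $\kappa$ be its additivity there. By Lemma~\ref{lem:extract}, $\kappa$ is submeasurable and $\kappa\le|I|$. By (F1), $\kappa>\aleph_1$. Lemma~\ref{lem:slalom} then shows that $\kappa\le\cc$ and that all sets of $\aleph_1$ reals are Lebesgue null. By (F3), no cardinal $\le\cc$ is real-valued measurable. The first assertion now shows that no cardinal below $\cc$ is submeasurable. Hence $\kappa=\cc$.
\end{proof}

\begin{corollary}[The Gitik--Shelah bound for submeasures]\label{cor:GS}
Every witness $\nu$ on a cardinal $\kappa\le\cc$ satisfies $\tau(\nu)\ge\min\{\kappa^{+\omega},2^\kappa\}$.
\end{corollary}

\begin{proof}
If $\nu$ is equivalent to a finite measure, apply (F5). Otherwise $\kappa=\cc$ by Theorem~\ref{thm:first}. By (F4), there is an injection $e$ from the bounded subsets of $\cc$ into $\Can$. For $A\subseteq\cc$, put
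\[
A^{(n)}=\{\xi<\cc:e(A\cap\xi)(n)=1\}.
\]
If $A\ne B$, then $\bigcup_n(A^{(n)}\triangle B^{(n)})$ contains a final segment of $\cc$. So some $A^{(n)}\triangle B^{(n)}$ is non-null. Thus distinct sets $A$ give distinct sequences of classes modulo null sets, and Lemma~\ref{lem:type} yields $2^\cc\le\tau(\nu)^{\aleph_0}$. If $\tau(\nu)<\cc^{+\omega}$, Hausdorff's formula gives $\tau(\nu)^{\aleph_0}=\max\{\tau(\nu),\cc\}$. In that case $\tau(\nu)\ge2^\cc$.
\end{proof}

\section{From measurability to strong measurability}\label{sec:strong}

We now return to maps into metric spaces, treating first $\sigma$-continuous submeasures and then arbitrary ones.

\subsection{The domain and target conditions for \texorpdfstring{$\sigma$}{sigma}-continuous submeasures}

The next theorem describes what any failure of strong measurability must involve. Its first step, the reduction to a disjoint family, is the classical one; see \cite{MS} and \cite[Theorem~3.6]{MQ}.

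\begin{theorem}[Second result]\label{thm:second}
Let $\mu$ be $\sigma$-continuous, and let $G\colon\X\to\Y$ be measurable but not strongly measurable. Then there is a submeasurable cardinal $\kappa\le\dens(\Y)$ for which one of the following holds:
\begin{enumerate}[(1)]
\item $\kappa$ is measurable, and no family of fewer than $\kappa$ null sets is cofinal, under inclusion, among the null sets of $\mu$;
\item $\kappa\le\cc$, and $\kappa$ is real-valued measurable;
\item $\kappa=\cc$, and $\mu$ is not equivalent to a finite measure.
\end{enumerate}
In cases (2) and (3), $\tau(\mu)\ge\min\{\kappa^{+\omega},2^\kappa\}>\kappa$.
\end{theorem}

\begin{proof}
By \eqref{eq:finite}, we may assume that $\mu$ is continuous. The space $\Y$ has a base $\bigcup_n\mathcal U_n$ in which each $\mathcal U_n$ consists of disjoint nonempty open sets \cite[Theorem~4.4.3]{Eng}. Let $\mathcal V_n$ consist of the members of $\mathcal U_n$ with null preimage. By the ccc, each $\mathcal U_n\setminus\mathcal V_n$ is countable. Hence $\Y\setminus\bigcup_n\bigcup\mathcal V_n$ is second countable. By the Pettis criterion, $G^{-1}(\bigcup\mathcal V_n)$ is non-null for some $n$.

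For this $n$, the function $\mathcal E\mapsto\mu(G^{-1}(\bigcup\mathcal E))$ is a nonzero diffuse continuous submeasure on $\Pow(\mathcal V_n)$. Also $|\mathcal V_n|\le\dens(\Y)$. Lemma~\ref{lem:extract} gives $\kappa\le\dens(\Y)$ and disjoint sets $E_\xi\subseteq\X$, $\xi<\kappa$, all of whose unions lie in $\M$, such that
\[
\nu(A)=\mu\Bigl(\bigcup_{\xi\in A}E_\xi\Bigr)
\]
is a witness on $\kappa$. By Lemma~\ref{lem:type}, $\tau(\nu)\le\tau(\mu)$.

Suppose that $\kappa>\cc$. Then $\kappa$ is measurable by Theorem~\ref{thm:structure} and (F1). If $\mathcal N$ is a cofinal family of $\mu$-null sets, then the $\nu$-null sets $\{\xi:E_\xi\subseteq N\}$, $N\in\mathcal N$, cover $\kappa$. Hence $|\mathcal N|\ge\kappa$, and (1) holds.

Suppose that $\kappa\le\cc$. The bound on $\tau(\mu)$ follows from Corollary~\ref{cor:GS}. If $\nu$ is equivalent to a finite measure, then (2) holds. If it is not, then neither is $\mu$, and Theorem~\ref{thm:first} gives (3).
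\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Suppose that $G$ is not strongly measurable, and take $\kappa$ from Theorem~\ref{thm:second}. By (F1), $\kappa$ is weakly inaccessible.

For (ii), let $\M_0$ be the given sub-$\sigma$-algebra; we may take $\theta$ infinite. Then $\tau(\mu)\le\theta\le\kappa$, which excludes (2) and (3). In case (1) there is an inaccessible cardinal below $\kappa$, so $\theta<\kappa$ and $|\M_0|\le\theta^{\aleph_0}<\kappa$. But every null set of $\M$ is contained in a null set of $\M_0$. This excludes (1).

For (iii), the density hypothesis excludes (1) and (2). In case (3), $\mu$ is not a $\sigma$-finite measure, $\dens(\Y)\ge\cc$, $\tau(\mu)>\cc$, and $\cc$ is weakly inaccessible. Thus all of (a)--(d) fail.
\end{proof}

\begin{remark}\label{rem:ccc}
Continuity cannot be weakened to the ccc, provided that a measurable cardinal $\kappa$ is consistent. Force Martin's axiom and $\cc>\kappa$ by a ccc forcing. In the extension, $\kappa$ carries a proper $\kappa$-complete ccc ideal containing the singletons \cite[Chapter~22]{Jech}. Moreover, $\Pow(\kappa)$ is countably generated and no cardinal $\le\cc$ is real-valued measurable \cite{MaSo}. Equip $\kappa$ with the $\{0,\infty\}$-valued measure having this null ideal. The identity map into the discrete space $\kappa$ is then measurable but not strongly measurable.
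\end{remark}

\subsection{Countably generated \texorpdfstring{$\sigma$}{sigma}-algebras and arbitrary submeasures}

The following proposition contains Theorem~\ref{thm:main}(i). We claim no novelty for the elementary equivalence. The last sufficient condition combines Corollary~\ref{cor:GS} with a universal-set argument of the kind used in \cite{BBM}.

\begin{proposition}\label{prop:exact}
The following are equivalent:
\begin{enumerate}[(a)]
\item $\Pow(\omega_1)$ is not countably generated;
\item every measurable map from a countably generated measurable space into a metric space has separable range;
\item every such map is strongly measurable for every measure on its domain.
\end{enumerate}
They hold if $2^{\aleph_0}<2^{\aleph_1}$, and also if some cardinal $\le\cc$ is submeasurable.
\end{proposition}

\begin{proof}
If a map as in (b) has nonseparable range, there are $\aleph_1$ points whose images are pairwise at distance at least some $\delta>0$. Every set of these images is closed. So the trace of the $\sigma$-algebra on these points is their power set, and it is countably generated. Thus (a) implies (b). The Pettis criterion shows that (b) implies (c). If (a) fails, then the identity map of $\omega_1$, with counting measure and the discrete metric, violates (c).

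A countably generated $\sigma$-algebra has at most $\cc$ members, so $2^{\aleph_0}<2^{\aleph_1}$ implies (a).

Finally, let $\nu$ be a witness on $\kappa\le\cc$. By Corollary~\ref{cor:GS} and Lemma~\ref{lem:type}, there are $\delta>0$ and sets $A_\alpha\subseteq\kappa$, $\alpha<\omega_1$, with $\nu(A_\alpha\triangle A_\beta)\ge\delta$ for $\alpha\ne\beta$. Suppose that (a) fails. The indicators of the generators define a map $e\colon\omega_1\to\Can$ such that every subset of $\omega_1$ is the preimage of a Borel set. For $\xi<\kappa$, write
\[
\{\alpha:\xi\in A_\alpha\}=e^{-1}(B_\xi),\qquad B_\xi\in\mathbf\Sigma^0_{\gamma(\xi)},\quad\gamma(\xi)<\omega_1.
\]
Only countably many fibres of $\gamma$ are non-null, and the others have null union because $\kappa>\aleph_1$. So $\gamma$ is bounded by some $\gamma_0<\omega_1$ almost everywhere.

Let $U\subseteq\Can\times\Can$ be a universal $\mathbf\Sigma^0_{\gamma_0}$ set. Choose $c\colon\kappa\to\Can$ such that $B_\xi$ is the section of $U$ at $c(\xi)$ for almost all $\xi$. Then $A_\alpha$ equals $\{\xi:(c(\xi),e(\alpha))\in U\}$ up to a null set. These sets belong to the countably generated $\sigma$-algebra $c^{-1}(\B(\Can))$, which is separable by Lemma~\ref{lem:type}. This contradicts their $\delta$-separation.
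\end{proof}

\section{Applications to approximation and sequential continuity}\label{sec:appl}

Theorem~\ref{thm:main} yields $L^p$-approximation by simple maps for the Choquet integral $\int h\,d\mu=\int_0^\infty\mu\{h>t\}\,dt$. This is the counterpart of \cite[Lemma~2.5]{MQ}.

\begin{corollary}[Approximation by simple maps]
Let $\mu$ be continuous, and let $G$ be a measurable map satisfying one of the conditions (i)--(iii) of Theorem~\ref{thm:main}. Let $1\le p<\infty$, and suppose that $\int d(G,y_0)^p\,d\mu<\infty$ for some $y_0\in\Y$. Then there are simple maps $G_n$ with $\int d(G,G_n)^p\,d\mu\to0$.
\end{corollary}

\begin{proof}
Choose $y_1,y_2,\dots\in\Y$ whose closure contains $G(x)$ for almost all $x$. Let $G_n(x)$ be the first of $y_0,\dots,y_n$ at minimal distance from $G(x)$. Then $G_n$ is simple, $d(G,G_n)\le d(G,y_0)$, and $d(G,G_n)\to0$ almost everywhere. By \eqref{eq:fatou}, $\mu\{d(G,G_n)^p>t\}\to0$ for every $t>0$. Dominated convergence in $t$ completes the proof.
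\end{proof}

A cardinal $\lambda$ is \emph{sequential} if some sequentially continuous real function on $\{0,1\}^\lambda$ is discontinuous. By \cite{BGJ}, this happens exactly when $\Pow(\lambda)$ carries a nonzero diffuse continuous submeasure.

\begin{corollary}[On the question of Keisler and Tarski]
Suppose that a sequential cardinal exists. Then the least one is the least real-valued measurable cardinal or is equal to $\cc$. The first alternative holds if $\cc$ is not weakly inaccessible, and also if some cardinal $\le\cc$ is real-valued measurable.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:extract}, the least sequential cardinal $\kappa$ is the least submeasurable cardinal. If $\kappa$ is real-valued measurable, it is therefore the least such cardinal. Otherwise its witness is not equivalent to a finite measure. Theorem~\ref{thm:structure} then shows that $\kappa=\cc$ and that no cardinal $\le\cc$ is real-valued measurable. In that case $\cc$ is weakly inaccessible by (F1).
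\end{proof}

\end{document}
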